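# HOW OFTEN FARKAS' THEOREM CAN FAIL ALONG THE HORIZON OF A LINEAR CONTROL SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a time-invariant system $x(k+1)=Ax(k)+Bu(k)$ in $\mathbb R^n$ whose controls lie in a closed convex cone. Farkas' theorem describes the states reachable in $N$ steps exactly when they form a closed cone. We show that the horizons $N$ at which closedness fails form at most $\lceil 2n/3\rceil$ intervals, and at most $\lfloor 2n/3\rfloor$ if $A$ is invertible. The first bound is attained for every $n\ge5$, the second for every $n$. Every finite or cofinite set of horizons occurs, and the least dimension in which it occurs is found up to an additive constant. In contrast, for controllability to a line in $\mathbb R^3$, the corresponding closedness condition can fail on an arbitrary set of horizons. For finite-dimensional controls and a polyhedral target, it holds at all horizons for almost every $B$.

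## 1. INTRODUCTION

Let $T$ be a linear map and $S$ a closed convex cone. Farkas' theorem tests the solvability of
$$Tu=b,\qquad u\in S,$$
by linear inequalities, and the test is correct for all $b$ precisely when $T(S)$ is closed. Closedness criteria for a given pair $(T,S)$ can be found in [5, 9]. Borwein and Moors [1] proved that, in finite dimensions, closedness holds for almost every $T$. Versions of the theorem that avoid the hypothesis are given in [4, 6, 8].

Phat [6] applied Farkas' theorem to discrete-time systems with constrained controls. In the time-invariant case these are
$$x(k+1)=Ax(k)+Bu(k),\qquad u(k)\in\Omega, \tag{1}$$
and the relevant cone is the set of states reachable from zero in $N$ steps,
$$R_N=B\Omega+AB\Omega+\dots+A^{N-1}B\Omega .$$
His Theorem 4.2 assumes that $R_N$ is closed. His Theorem 4.3, on controllability to a target cone $M$, assumes that $M-R_N$ is closed. These hypotheses are imposed on one horizon at a time, which raises a question: *for a given system, at which horizons do they hold?*

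A further step can destroy closedness, by creating a line in the reachable cone. It can also restore closedness, by covering a missing boundary ray. Since the powers of $A$ may rotate, one might expect periodic or irregular alternation. The spectral tests in [2, 3] concern the union of all the $R_N$, and the results of [7] concern a fixed final time. We know of no earlier study of the dependence of closedness on $N$.

We prove that for $R_N$ in $\mathbb R^n$ the alternation is always finite, and we find its exact extent for $n\ge5$. The upper bound rests on a dimension count: apart from boundary effects, two losses of closedness consume at least three dimensions. The matching examples use only products of one three-dimensional control cone. We then show that no such bound holds for $M-R_N$ or in Hilbert space. Finally, we extend the almost-everywhere theorem of [1] to the structured maps that arise from control systems.

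## 2. NOTATIONS AND PRELIMINARIES

A *cone* is a convex cone containing zero. For a cone $S$ we write $\operatorname{lin}S=S\cap(-S)$, and $S$ is *pointed* if $\operatorname{lin}S=\{0\}$. The symbols cl, ri, sp and cone denote closure, relative interior, linear hull and generated cone. Also $S^*$ is the positive polar cone, and $x^+=\max(x,0)$.

Unless stated otherwise, the state space is $X=\mathbb R^n$ and $\Omega$ is a closed cone in a Banach space. We put $C=B\Omega$; the upper bounds use only that $C$ is a cone. The *exceptional set* of (1) is
$$E=\{N\ge1:\ R_N\text{ is not closed}\}.$$
For a set $E$ of positive integers, $r(E)$ is the number of its maximal intervals, which may be singletons or unbounded. Their left endpoints are called *starts*. Two starts differ by at least 2. We let $\rho(E)$ be the largest number of disjoint pairs of starts of the form $\{\sigma,\sigma+2\}$.

**Proposition 2.1** [9, Theorems 9.1 and 18.5]. *Let $S$ be a closed cone in a finite-dimensional space.*

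*(i) If $T$ is linear and $S\cap\operatorname{Ker}T\subseteq\operatorname{lin}S$, then $T(S)$ is closed.*

*(ii) If $S$ is pointed, it is generated by its extreme rays.*

For $N\ge1$ put
$$L_N=\operatorname{lin}R_N,\qquad V_N=A^{N-1}X,\qquad Z_N=V_N\cap L_N,\qquad d_N=\dim V_N/Z_N .$$
Since $R_N+AR_N\subseteq R_{N+1}$, we have $L_N+AL_N\subseteq L_{N+1}$. Call $N$ *regular* if $d_{N+1}=d_N$.

**Proposition 2.2.** *The sequence $d_N$ is nonincreasing. If $N$ is regular, then $AZ_N\subseteq Z_{N+1}\subseteq Z_N$ and $A$ induces an automorphism of $V_N/Z_N$.*

*Proof.* As $V_{N+1}\subseteq V_N$ and $L_N\subseteq L_{N+1}$,
$$d_{N+1}\le\dim V_{N+1}/(V_{N+1}\cap L_N)=\dim (V_{N+1}+Z_N)/Z_N\le d_N .$$
Equality gives $Z_{N+1}=V_{N+1}\cap L_N\subseteq Z_N$ and $AV_N+Z_N=V_N$. The inclusion $AZ_N\subseteq Z_{N+1}$ always holds. So the induced map is well defined and onto. ∎

**Proposition 2.3.** *If $N$ is regular and $R_N$ is closed, then $R_{N+1}$ is closed.*

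*Proof.* The cone $D=R_N\cap V_N$ is closed and contains $A^{N-1}C$. Hence $R_{N+1}=R_N+AD$. Suppose that $u+Av=0$ with $u\in R_N$ and $v\in D$. Then $\pm Av\in R_{N+1}$, so $Av\in Z_{N+1}\subseteq Z_N$. Proposition 2.2 gives $v\in Z_N$, and $u=-Av\in Z_N$ as well. Thus $(u,v)\in\operatorname{lin}(R_N\times D)$, and Proposition 2.1(i) applies. ∎

The next proposition excludes an isolated drop of $d_N$ by one.

**Proposition 2.4.** *If $N\ge2$ and both $N-1$ and $N+1$ are regular, then $d_N-d_{N+1}\ne1$.*

*Proof.* Put $V=V_{N-1}$ and $Z=Z_{N-1}$. Since $A$ induces an automorphism of $V/Z$, we have $V_j+Z=V$ for all $j\ge N-1$. As $Z\subseteq L_j$, it follows that
$$d_j=\dim V-\dim(V\cap L_j),\qquad j\ge N-1 .$$
In particular, $V\cap L_N=Z$.

Suppose that $d_N-d_{N+1}=1$. Then $Y=V\cap L_{N+1}=V\cap L_{N+2}$ satisfies $\dim Y/Z=1$ and $AY\subseteq Y$. So $A$ acts on $Y/Z$ as a real scalar $\lambda\neq0$.

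Take $y\in Y$ and write $y=u+A^Nc$ with $u\in R_N$ and $c\in C$. Then $-A^Nc=u-y\in R_{N+1}$, so $A^Nc\in Y$. The vector $A^{N-2}c$ lies in $V$, and the automorphism of $V/Z$ maps $Y/Z$ onto itself. Hence $A^{N-2}c\in Y$, and
$$A^Nc\in\lambda^2A^{N-2}c+Z\subseteq R_{N-1}.$$
Therefore $y\in R_N$. This shows that $Y\subseteq V\cap L_N=Z$, a contradiction. ∎

## 3. THE HORIZONS AT WHICH FARKAS' THEOREM FAILS

We begin with the upper bounds.

**Theorem 3.1.** *The exceptional set $E$ of a system (1) in $\mathbb R^n$ is finite or cofinite, and*
$$r(E)\le\lceil 2n/3\rceil,\qquad 2r(E)-\rho(E)-2\le n .$$
*If $A$ is invertible, then $r(E)\le\lfloor 2n/3\rfloor$.*

*Proof.* There are at most $n$ nonregular integers. Divide them into *runs*, that is, maximal sets of consecutive integers. The *initial run* is $\{1,\dots,s\}$; it is empty if 1 is regular.

By Proposition 2.3, each start other than 1 equals $N+1$ for some nonregular $N$. We assign that start to the run containing $N$. If 1 is a start, we assign it to the initial run. In particular, $r(E)$ is finite.

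For a run, let $s$ be its length, $\delta$ the decrease of $d_N$ across it, and $k$ the number of starts assigned to it. The numbers $\delta$ add up to at most $n$. For the initial run,
$$\delta\ge s,\qquad k\le\lfloor s/2\rfloor+1. \tag{2}$$
For any other run, Proposition 2.4 gives
$$\delta\ge\max(s,2),\qquad k\le\lceil s/2\rceil,\qquad\text{and hence}\qquad k\le\tfrac23\delta. \tag{3}$$

*Invertible $A$.* Assume that $E\ne\emptyset$, and let $\sigma$ be the last start. Here $d_\sigma=\dim X/L_\sigma$. This is at least 2, because every cone in a space of dimension at most 1 is closed. Cut the runs down to $[1,\sigma-1]$, so that their total decrease is at most $n-2$.

The initial run has $k\le\frac23\delta+1$. At most one other run is shortened, and it has $k\le\lceil s/2\rceil\le\frac23\delta+\frac13$. The remaining runs satisfy (3). Thus
$$r(E)\le\tfrac23(n-2)+\tfrac43=\tfrac23n .$$

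*General $A$.* If 1 is regular, then $A$ induces an automorphism of $X/L_1$. The quotient system has the same exceptional set, so the preceding case applies. Otherwise the initial run has $s\ge1$, and (2) gives $k\le\frac23\delta+\frac23$. Adding (3), we get $r(E)\le\lfloor(2n+2)/3\rfloor=\lceil2n/3\rceil$.

*The bound involving $\rho$.* The initial run has $\delta\ge2k-2$. Any other run has $\delta\ge2k$, unless $s=2k-1\ge3$. In that case $\delta\ge2k-1$, and two of its starts differ by exactly 2. There are at most $\rho(E)$ such runs. Summation gives $n\ge2r(E)-\rho(E)-2$. ∎

We now construct systems with prescribed exceptional sets. Let
$$\Lambda=\{(\alpha,\beta,\gamma)\in\mathbb R_+^3:\ \beta^2\le\alpha\gamma\}.$$
For a triple $(a,p,q)$ of vectors in $X$ and $\varepsilon>0$, put
$$G_\varepsilon(a,p,q)=\{\alpha a+\varepsilon\beta p+\gamma q:\ (\alpha,\beta,\gamma)\in\Lambda\}.$$
If $a=0$ and $p,q$ are independent, this is a sector with the edge through $p$ missing. It is the classical example of a nonclosed projection of a circular cone. We shall make such edges appear and disappear at chosen horizons.

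Fix a matrix $A$, a polyhedral cone $K$, and finitely many triples $(a,p,q)$ with $a,q\in K$. The cone
$$C=K+\sum G_\varepsilon(a,p,q)$$
has the form $B\Omega$, where $\Omega$ is a finite power of $\Lambda$. Put $K_N=\sum_{k<N}A^kK$, and let
$$P_N=\{A^kp:\ (a,p,q)\text{ is one of the triples},\ 0\le k<N,\ A^ka\in\operatorname{lin}K_N\}.$$

**Lemma 3.1.** *Fix $N$ and assume that*

*(i) for each triple and each $k<N$, $A^kq\in\operatorname{lin}K_N$ implies $A^kp\in K_N$;*

*(ii) $\operatorname{lin}(K_N+\operatorname{cone}P_N)=\operatorname{lin}K_N$.*

*Then, for all sufficiently small $\varepsilon>0$, $R_N$ is closed if and only if $P_N\subseteq K_N$. No restriction on $\varepsilon$ is needed if $A^ka\in\operatorname{lin}K_N$ for all triples and all $k<N$.*

The proof is in the Appendix. We build $(X,A,K)$ from direct sums of two kinds of blocks, each depending on an integer $\nu\ge1$. In both kinds $A$ is invertible.

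*The block $Y_2(\nu)$.* On $\mathbb R^2$ let $A(x,z)=(x,z-x)$, and let $K$ be generated by $(0,1)$, $(-1,0)$ and $(1,\nu-1)$. Then
$$K_N=\{z\ge(\nu-N)x^+\}\quad(N\le\nu),\qquad K_N=\mathbb R^2\quad(N>\nu).$$

*The block $Y_3(\nu)$.* On $\mathbb R^3$ let $A(x,y,z)=(y,x,z-y)$. Put $w=(0,0,1)$ and $g_k=A^k(1,0,0)$ for $k\in\mathbb Z$. Thus
$$Aw=w,\qquad g_1=(0,1,0),\qquad g_{k+2}=g_k-w .$$
Let $K$ be generated by $w,-g_0,-g_1,g_{-\nu},g_{1-\nu}$. The relations above show that $K_N$ is generated by $w,-g_0,-g_1,g_{N-\nu-1},g_{N-\nu}$. Hence
$$K_N=\Big\{z\ge\Big\lceil\tfrac{\nu-N}2\Big\rceil x^++\Big\lceil\tfrac{\nu-N+1}2\Big\rceil y^+\Big\}\quad(N\le\nu+1), \tag{4}$$
and $K_N=\mathbb R^3$ for $N\ge\nu+2$. So $K_N$ is pointed for $N<\nu$. At $N=\nu,\nu+1,\nu+2$, the space $\operatorname{lin}K_N$ is successively $\mathbb Rg_0$, $\{z=0\}$ and $\mathbb R^3$.

In $Y_3(\nu)$, for $1\le\tau\le\nu-2$ with $\tau\equiv\nu\pmod2$, put
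$$p_\tau=\big(1,-1,\tfrac{\nu-\tau}2\big).$$
Then $Ap_\tau=(-1,1,\frac{\nu-\tau}2+1)$ and $A^2p_\tau=p_\tau$. By (4),
$$p_\tau\notin K_N\quad(N<\tau),\qquad p_\tau,\ Ap_\tau\in K_N\quad(N\ge\tau). \tag{5}$$

Call $a\in K$ a *switch at $\sigma$* if the set $\{k<N:A^ka\in\operatorname{lin}K_N\}$ is empty for $N<\sigma$ and contains an even integer for $N\ge\sigma$. We have the following switches:

- the vector $0$, at 1;
- the vector $(-1,0)$ of $Y_2(\nu)$, at $\nu$;
- the vector $-g_0$ of $Y_3(\nu)$, at $\nu$;
- the vector $w$ of $Y_3(\nu)$, at $\nu+2$.

A triple $(a,p_\tau,w)$ is *standard* if $a$ is a switch and $p_\tau,w$ come from the same block $Y_3(\nu)$. If $a$ is a switch at $\sigma$, then by (5) the triple contributes a vector of $P_N\setminus K_N$ exactly when $\sigma\le N<\tau$. We say that it *produces* $[\sigma,\tau)$.

Any family of standard triples satisfies the hypotheses of Lemma 3.1. For (i), note that $w\in\operatorname{lin}K_N$ only when $K_N$ contains the whole block. For (ii), note that in each block all the vectors $A^kp_\tau$ lie in the pointed cone $K_{\nu-2}$, which contains $K_N$ or is contained in it.

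**Theorem 3.2.** *Let $E$ be a finite or cofinite set of positive integers. The least dimension $n$ of a system (1) with exceptional set $E$ satisfies*
$$2r(E)-\rho(E)-2\le n\le2r(E)-\rho(E)+8 .$$
*The upper estimate is achieved with $A$ invertible and $\Omega$ a power of $\Lambda$.*

*Proof.* The lower estimate is in Theorem 3.1.

Choose $\rho(E)$ disjoint pairs $\{\sigma,\sigma+2\}$ of starts. For each pair take a block $Y_3(\sigma)$, and for each remaining start $\sigma$ take a block $Y_2(\sigma)$. These blocks have total dimension $2r(E)-\rho(E)$, and they provide a switch at every start.

Add two blocks $Y_3(\nu)$ and $Y_3(\nu+1)$ with $\nu$ large. Each bounded maximal interval $[\sigma,\tau)$ of $E$ is produced by a standard triple, with $p_\tau$ taken from the added block of the right parity.

Finally, add a plane on which $A=I$ and $K=\mathbb R_+(1,0)$. If $E$ has an unbounded maximal interval $[\sigma,\infty)$, use the triple $(a,(0,1),(1,0))$, where $a$ is the switch at $\sigma$. This triple respects (i) and (ii), and contributes a vector outside $K_N$ exactly when $N\ge\sigma$.

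Thus $P_N\not\subseteq K_N$ if and only if $N\in E$. For large $N$, the blocks containing the switches lie in $\operatorname{lin}K_N$. So only finitely many $N$ restrict $\varepsilon$, and Lemma 3.1 completes the proof. ∎

To attain the bounds of Theorem 3.1 we must dispense with the eight added dimensions. We do this by placing the missing edges of each block inside the next block.

**Theorem 3.3.** *For every $n\ge1$ there is a system (1) in $\mathbb R^n$ with invertible $A$ and $r(E)=\lfloor2n/3\rfloor$. For every $n\ge5$ there is one with $r(E)=\lceil2n/3\rceil$. In both cases $\Omega$ can be a power of $\Lambda$.*

*Proof.* By Theorem 3.1, it suffices to obtain the stated number of starts. The case $n=1$ is trivial. For $n=2$ take $A=I$ and $C=G_1(0,(1,0),(0,1))$.

Let $l\ge1$, put $\nu_j=5j+3$, and form the direct sum of the blocks $Y_3(\nu_j)$, $1\le j\le l$. A superscript indicates the block. Use the following standard triples.

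| Triple | Produces |
|---|---|
| $(0,\ p^1_2,\ w^1)$ | $\{1\}$ |
| $(-g_0^j,\ p^{j+1}_{\nu_j+1},\ w^{j+1})$, for $j<l$ | $\{\nu_j\}$ |
| $(w^j,\ p^{j+1}_{\nu_j+3},\ w^{j+1})$, for $j<l$ | $\{\nu_j+2\}$ |

These produce $2l-1$ horizons. As an option, we may add the block $Y_2(5)$ and the triple $((-1,0),p^1_6,w^1)$, which produces $\{5\}$. The option adds two dimensions and one start.

From now on, $\nu,g_k,w$ refer to the last block $Y_3(\nu_l)$. Only finitely many horizons will be examined, so a single small $\varepsilon$ serves for all of them.

*Invertible $A$.* Add the triple $(-g_0,(0,1,\frac12),w)$. It contributes nothing to $P_N$ for $N<\nu$. At $N=\nu$ it contributes only $(0,1,\frac12)$. This vector enlarges the last component of $K_\nu$ from $\{z\ge y^+\}$ to $\{z\ge\frac12y^+\}$, and both cones have lineality space $\mathbb Rg_0$.

Lemma 3.1 therefore applies for $N\le\nu$. It shows that $E\cap[1,\nu]$ consists of $\nu$ and the horizons produced above. No two of these are consecutive. We obtain $2l$ starts in dimension $3l$, and, with the option, $2l+1$ starts in dimension $3l+2$. For dimension $3l+1$, append a coordinate with $A=1$ and no control.

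*Singular $A$.* Omit the last triple. Let $X'$ be the sum of the blocks, and let $K'_N$ be its cones. Add a plane with basis $e_1,e_2$, where $Ae_1=e_2$ and $Ae_2=0$. Add to $K$ the generators $e_1$ and
$$v=w+e_1-e_2 .$$
Since $Av=w+e_2$ and $A^2v=w$,
$$K_1=K_1'+\operatorname{cone}\{e_1,v\},\qquad K_N=K'_N+\operatorname{cone}\{e_1,e_2,v\}\quad(N\ge2).$$
Define a functional $\phi$ by $\phi|_{X'}=0$, $\phi(e_1)=3$ and $\phi(e_2)=1$. It is positive on $e_1,e_2,v$. Hence $K_N\cap X'=K'_N$ and $\operatorname{lin}K_N=\operatorname{lin}K'_N$, so the standard triples act as before. Now add three triples.

(a) The triple $(e_1,p^1_4,w^1)$. Since $A^2e_1=0$, the vector $e_1$ is a switch at 3. This triple is standard and produces $\{3\}$.

(b) The triple $(-g_0,p,w)$ with $p=v+g_1$. It contributes nothing before $N=\nu$, and only $p$ at $N=\nu$. In any representation of $p$ as an element of $K_\nu$, the $e_1$- and $e_2$-coordinates force the coefficient of $v$ to be 1. Since $g_1\notin K'_\nu$, we get $p\notin K_\nu$. On the other hand, $p$ and $Ap=g_0+e_2$ both lie in $K_{\nu+1}$. The vectors $A^kp$ with $k\ge2$ lie in the last block and enter $P_N$ only when $N\ge\nu+2$, at which point that block is contained in $K_N$. So this triple contributes outside $K_N$ only at $N=\nu$.

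(c) The triple $(w,e_1-2e_2,e_1)$. It contributes nothing before $N=\nu+2$. It then contributes $e_1-2e_2$, $e_2$ and $0$. The first of these is outside $K_N$, because the sum of the $e_1$- and $e_2$-coordinates is nonnegative on $K_N$.

Hypothesis (i) holds for (b) because $w\in\operatorname{lin}K_N$ only when $N\ge\nu+2$. It holds for (c) because $A^ke_1\in\operatorname{lin}K_N$ only when $k\ge2$. Hypothesis (ii) is preserved because every vector contributed by (b) or (c) either lies in $K'_N$ or has $\phi>0$.

By Lemma 3.1, without the option,
$$E\cap[1,\nu+2]=\{1,3\}\cup\{\nu_j,\ \nu_j+2:\ 1\le j\le l\}.$$
This gives $2l+2$ starts in dimension $3l+2$. With the option we get $2l+3$ starts in dimension $3l+4$. Together with the invertible examples in dimension $3l$, these cover all $n\ge5$. ∎

**Remark 3.1.** For $n=3$ the two bounds coincide. For $n\le2$ the maximum is $\lfloor2n/3\rfloor$ for all $A$: a closed $R_N$ is then polyhedral, and so is $R_{N+1}=R_N+AR_N$. We do not decide whether three intervals are possible for $n=4$.

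## 4. APPLICATIONS

We first translate the results into statements about control problems. We then examine the closedness hypothesis for a target cone.

### 4.1. Dual tests and existence of optimal controls

Consider two properties of a horizon $N$.

(F) A state $b$ is reachable from zero in $N$ steps if and only if $\langle y,b\rangle\ge0$ for every $y$ satisfying $B^*(A^*)^ky\in\Omega^*$ for $0\le k<N$.

(O) For all $x(0)$ and $b$, the problem of minimizing $\|x(N)-b\|$ subject to (1) has a solution.

**Theorem 4.1.** *For a system (1) in $\mathbb R^n$, properties (F) and (O) fail at the same horizons. These horizons form at most $\lceil2n/3\rceil$ intervals, and the bound is attained for $n\ge5$. In particular, the two properties either hold for all large $N$ or fail for all large $N$.*

*Proof.* The inequalities in (F) describe $R_N^{**}=\operatorname{cl}R_N$. A subset of $\mathbb R^n$ contains a nearest point to every vector exactly when it is closed. So each property says that $N\notin E$. Apply Theorems 3.1 and 3.3. ∎

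**Remark 4.1.** Global null-controllability is less sensitive to closedness than (F) and (O). The dual condition in [6, Theorem 4.2] says that $A^NX\subseteq\operatorname{cl}R_N$. Let $j\ge0$ be least with $A^jX=A^{j+1}X$. The condition makes $A^jR_N$ a dense convex subset of $A^jX$, hence all of it. So in $\mathbb R^n$ it implies global null-controllability after $N+j$ steps, whether or not $R_N$ is closed.

### 4.2. Controllability to a target

The hypothesis of [6, Theorem 4.3] behaves quite differently, even when the target is a line.

**Theorem 4.2.** *There are an invertible $3\times3$ matrix $A$, a $3\times4$ matrix $B$ and a line $M\subset\mathbb R^3$ with the following property. For every set $E$ of positive integers there is a closed cone $\Omega\subset\mathbb R^4$ such that $M-R_N$ is closed exactly when $N\notin E$.*

*Proof.* Let $A(x_0,x_1,x_2)=(x_0,x_1,x_2-2x_1)$ and $M=\{x_0=x_2=0\}$. Put
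$$S=\{x:\ x_0,x_2\ge0,\ x_1^2\le x_0x_2\},\qquad \ell_k(x)=x_2-2kx_1+k^2x_0\quad(k\ge0).$$
On $S$ the functional $\ell_k$ is nonnegative and vanishes only on the ray through $(1,k,k^2)$. Define
$$\Omega=\{(x,s)\in S\times\mathbb R_+:\ s\,\ell_k(x)\ge x_0^2\ \text{ whenever }k+1\in E\},\qquad B(x,s)=x .$$
This is an intersection of closed convex cones. If $x_0>0$, then $\ell_k(x)\to\infty$ as $k\to\infty$. Hence $B\Omega$ is obtained from $S$ by removing the open rays through $(1,k,k^2)$ with $k+1\in E$.

Modulo $M$, the vector $A^kx$ is $(x_0,\ \ell_k(x)-k^2x_0)$. The image of $A^kB\Omega$ is therefore the sector
$$\{(\xi,\eta):\ \xi\ge0,\ \eta\ge-k^2\xi\},$$
with the open edge $\{\xi>0,\ \eta=-k^2\xi\}$ removed exactly when $k+1\in E$. These sets increase with $k$, so the image of $R_N$ is the one with $k=N-1$. Since $M-R_N=-(R_N+M)$, the claim follows. ∎

**Remark 4.2.** In Hilbert space, every nonempty set $E$ is the exceptional set of an unconstrained system. Let $D$ be a bounded operator on $\ell^2$ with nonclosed range. For $j\ge1$, take a system with controls $u,v\in\ell^2$ whose state at time $N$ consists of
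$$u(N-i)\ \ (1\le i<j),\qquad v(N-i)\ \ (1\le i\le j),\qquad Du(N-j)+v(N-j-1),$$
where controls at negative times are zero. This is a time-invariant system made of two delay lines. For $N\ne j$, its reachable set is a coordinate subspace, and each point is reached by a control of the same norm. For $N=j$, the last coordinate ranges over $D(\ell^2)$. The Hilbert sum of these systems over $j\in E$ has exceptional set $E$.

### 4.3. Almost all input matrices

As $B$ varies, the maps $[B,AB,\dots,A^{N-1}B]$ form a proper subspace of the space of all matrices of that size when $N\ge2$. The theorem of [1] therefore gives no information about them. Its conclusion nevertheless holds, even if the state matrix depends on time.

**Theorem 4.3.** *Let $A(0),A(1),\dots$ be $n\times n$ matrices, $\Omega\subseteq\mathbb R^m$ a closed cone, and $M\subseteq\mathbb R^n$ a polyhedral cone. For Lebesgue almost every $n\times m$ matrix $B$, the reachable cones of $x(k+1)=A(k)x(k)+Bu(k)$, $u(k)\in\Omega$, have the property that $M-R_N$ is closed for all $N$.*

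*Proof.* It suffices to treat one $N$. The cone in question has the form
$$S(B)=M+\sum_{k<N}T_kB\Omega,$$
where the matrices $T_k$ do not depend on $B$. We may assume that $\Omega\ne L:=\operatorname{lin}\Omega$, since otherwise $S(B)$ is polyhedral.

Choose a functional $f$ that vanishes on $L$ and is positive on $\Omega\setminus L$. Choose $e\in\operatorname{ri}\Omega$ with $f(e)=1$. The maps
$$Q_su=u+(2^s-1)f(u)e,\qquad s\in\mathbb R,$$
form a group and fix $L$. For $s>0$ they send $\Omega\setminus L$ into $\operatorname{ri}\Omega$.

Let $J(B)$ be the set of indices $k$ for which there is a relation
$$\mu+\sum_{i<N}T_iBu_i=0,\qquad \mu\in M,\quad u_i\in\Omega, \tag{6}$$
with $u_k\notin L$. Then $J(BQ_s)\subseteq J(B)$ for $s>0$.

Suppose that $J(BQ_s)=J(B)=J$ for some $s>0$. We claim that $S(B)$ is closed. Add suitable relations for $BQ_s$ and regard the sum as a relation for $B$. This gives a relation (6) with $u_k\in\operatorname{ri}\Omega$ for all $k\in J$. For such $k$, the cone $S(B)$ contains $-T_kBu_k$, and hence contains $T_kB(\operatorname{sp}\Omega)$. Thus
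$$S(B)=P+\sum_{k\notin J}T_kB\Omega,\qquad P=M+\sum_{k\in J}T_kB(\operatorname{sp}\Omega)+\sum_{k\notin J}T_kBL,$$
where $P$ is polyhedral.

Let $\pi+\sum_{k\notin J}T_kBu_k=0$ with $\pi\in P$ and $u_k\in\Omega$. Writing $\pi$ as an element of $S(B)$ turns this into a relation (6). By the definition of $J$, each $u_k$ lies in $L$. Then $\pi\in\operatorname{lin}P$, and Proposition 2.1(i) proves the claim.

It remains to show that the set
$$\mathcal B=\{B:\ J(BQ_{1/i})\neq J(B)\text{ for all }i\ge1\}$$
is null. It is Borel, since each set $\{B:k\in J(B)\}$ is a projection of a $\sigma$-compact set. For fixed $B$, the function $s\mapsto|J(BQ_s)|$ is nonincreasing with values in $\{0,\dots,N\}$. If $BQ_s\in\mathcal B$, it takes strictly smaller values to the right of $s$. This happens for at most $N$ values of $s$. By Fubini's theorem, $\mathcal BQ_{-s}$ is null for some $s$, and so $\mathcal B$ is null. ∎

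## 5. CONCLUSIONS

For a time-invariant system in $\mathbb R^n$ with conic controls, the horizons at which Farkas' theorem fails to describe the reachable states form at most $\lceil2n/3\rceil$ intervals. This is sharp for $n\ge5$, and the sets that occur in some finite dimension are exactly the finite and cofinite ones. Every set of horizons becomes possible if the target is a line or the state space is a Hilbert space. With finite-dimensional states and controls and a polyhedral target, all these failures are confined to a null set of input matrices.

## APPENDIX

We prove Lemma 3.1. Work modulo $\operatorname{lin}K_N$, which does not affect closedness. By (ii), the polyhedral cone $K_N+\operatorname{cone}P_N$ is now pointed. Choose a linear functional $f$ that is positive on its nonzero elements.

The cone $R_N$ is the sum of $K_N$ and the terms
$$G_\varepsilon(a',p',q'),\qquad (a',p',q')=(A^ka,A^kp,A^kq),\quad k<N,$$
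where $a',q'\in K_N$. If $q'=0$, then $p'\in K_N$ by (i), and the term can be discarded. The other terms are of two kinds.

A term of the *first kind* has $a'\neq0$ and $q'\ne0$. Since $\beta\le(\alpha+\gamma)/2$ on $\Lambda$, there is $c>0$ such that, for all small $\varepsilon$,
$$f(\alpha a'+\varepsilon\beta p'+\gamma q')\ge c(\alpha+\beta+\gamma),\qquad(\alpha,\beta,\gamma)\in\Lambda. \tag{7}$$

A term of the *second kind* has $a'=0$ and $q'\neq0$. Then $p'\in P_N$, and the term equals
$$\{0\}\cup\{\beta p'+\gamma q':\ \beta\ge0,\ \gamma>0\}. \tag{8}$$

Let $F$ be the sum of $K_N$ and the terms of the first kind, and put $S=F+\operatorname{cone}P_N$. By (7) and Proposition 2.1(i), both $F$ and $S$ are closed, and $f$ is positive on their nonzero elements. By (8), $\operatorname{cl}R_N=S$.

If $P_N\subseteq K_N$, then $R_N=F$, which is closed.

Suppose instead that $p_0\in P_N\setminus K_N$. By (7), each $x\in F$ lies within distance $c_1\varepsilon f(x)$ of $K_N$, where $c_1$ does not depend on $\varepsilon$ or $x$. Hence $p_0\notin F$ for small $\varepsilon$. By Proposition 2.1(ii), $S$ has an extreme ray $\mathbb R_+x$ with $x\notin F$.

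If $x$ belonged to $R_N$, its representation would use a nonzero element of some term (8). We could then write $x=\gamma q'+y$ with $\gamma>0$, $0\ne q'\in K_N$ and $y\in S$. Extremality would make $x$ a positive multiple of $q'$, contradicting $x\notin F$. So $x\in\operatorname{cl}R_N\setminus R_N$.

Smallness of $\varepsilon$ was used only for terms of the first kind. This proves the last assertion of the lemma. ∎
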